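# Lower bounds for center manifold approximation: stability at a simple Hopf point is PSPACE-hard

Claude

*Autonomous unpublished manuscript*

## Abstract

The data-based Center Manifold Theorem of Haasdonk, Hamzi, Santin and Wittwar deduces the stability of an equilibrium from an approximation of the center manifold of sufficiently high order $q$. We study how cheap such a test can be made, in the worst case, when the manifold has dimension one or two and the full system is large.

We prove that deciding stability is PSPACE-hard for quadratic systems with coefficients in $\{-1,0,1\}$, one pair of eigenvalues $\pm\mathrm i$, and all other eigenvalues equal to $-1$. This remains true when a sufficient order $q$, which is exponentially large in our examples, is supplied with the system. If a bound on the order of the focus is given in binary, the problem is PSPACE-complete.

For quadratic systems with a one-dimensional center manifold, the problem is instead polynomial-time equivalent to PosSLP, and so lies in the counting hierarchy. We also give an example where Gaussian and polynomial kernel approximants need exponentially many centers to satisfy the hypotheses of the data-based theorem.

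## 1 Introduction

A simple zero eigenvalue and a simple pair of imaginary eigenvalues are the two basic cases in which linearization does not decide stability. Both were treated by Lyapunov [12]. In modern terms, one approximates a center manifold of dimension one or two and examines the reduced equation on it [6]. The reduced equation is small however large the original system is, so the cost of the method lies in approximating the manifold.

Haasdonk, Hamzi, Santin and Wittwar [9] proposed to learn the manifold from simulated trajectories. They proved that an approximant with error $\varepsilon\|x\|^q$ certifies asymptotic stability if $\varepsilon$ is small and $q$ is at least the dissipation exponent $p$ of a Lyapunov function. They identify the relation between $q$ and the full system as the main obstacle to a systematic use of their theorem [9, Remark 3.5 and Section 6].

In this paper we show that an obstacle remains even when $q$ is known. Our main result encodes any quantified Boolean formula in a quadratic system with a two-dimensional center manifold, so that the origin is stable exactly when the formula is true. Hence, unless $\mathrm{NP}=\mathrm{PSPACE}$, no choice of data, approximant or Lyapunov function gives short, efficiently checkable certificates for all stable systems of this kind. The equilibria we construct are highly degenerate, so this is a worst-case statement. We prove a matching upper bound when the order of degeneracy is bounded in the input, and we determine the complexity of the one-dimensional case.

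Stability is known to be hard in other settings. It is NP-hard for homogeneous cubic fields [1], and recent preprints prove undecidability for homogeneous polynomial fields [11, 17]. In these results the linearization vanishes, so the center manifold is the whole space and no reduction takes place. Hardness results for global stability of quadratic systems appear in [3]. PSPACE-completeness is known for initial value problems with Lipschitz right-hand sides [10] and for locating approximate limit cycles [13]. We are not aware of an earlier hardness result for local stability in either of Lyapunov's two critical cases.

The construction borrows the arithmetization of quantifiers from Shamir [16] (see also [15]), and the use of trigonometric polynomials of exponentially high degree from Plaisted [14]. The new step is to make the center manifold equation eliminate the quantifiers one at a time, using only stable variables that relax at rate one.

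The paper is organized as follows. Section 2 recalls the results that we need. Section 3 proves the lower and upper bounds at Hopf points. Section 4 treats one-dimensional center manifolds, and Section 5 gives an unconditional bound for kernel approximants.

## 2 The center manifold and the exponent $p$

We consider systems

$$
\dot x=L_1x+N_1(x,y),\qquad \dot y=L_2y+N_2(x,y), \tag{1}
$$

with $x\in\mathbb R^d$, $y\in\mathbb R^m$ and $n:=d+m$. The eigenvalues of $L_1$ have zero real part, and those of $L_2$ have negative real part. Throughout, the components of $N_1,N_2$ are quadratic forms, and all coefficients are rational numbers written in binary.

A center manifold is a locally invariant graph $y=h(x)$ with $h(0)=0$ and $Dh(0)=0$. Our statements hold for every choice of $h$.

**Theorem 2.1 (Reduction and approximation, Theorems 1–3 in [6]).** *System (1) has a $C^2$ center manifold. If the origin is asymptotically stable (resp. unstable) for $\dot x=L_1x+N_1(x,h(x))$, then it is so for (1). Moreover, let $H$ be $C^1$ with $H(0)=0$ and $DH(0)=0$. If for some $q>1$*

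$$
DH(x)\bigl(L_1x+N_1(x,H(x))\bigr)-L_2H(x)-N_2(x,H(x))=O(\|x\|^q),
$$

*then $h(x)-H(x)=O(\|x\|^q)$.*

**Theorem 2.2 (Data-based Center Manifold Theorem, Theorem 3.2 in [9]).** *Let $\hat h$ be an approximant of $h$, and let $V$ be a positive definite $C^1$ function with bounded gradient. Assume that near the origin*

$$
\nabla V(x)^T\bigl(L_1x+N_1(x,\hat h(x))\bigr)\le -c\|x\|^p,\qquad \|h(x)-\hat h(x)\|\le\varepsilon\|x\|^q, \tag{2}
$$

*where $c>0$, $q\ge p>0$, and $\varepsilon$ is sufficiently small. Then the origin of (1) is asymptotically stable.*

### 2.1 Simple Hopf points

We say that (1) has a *simple Hopf point* if $d=2$ and

$$
L_1=J:=\begin{pmatrix}0&-1\\1&0\end{pmatrix}.
$$

In this case an exponent $p$ is provided by Lyapunov's construction [12, 7], which we recall in a convenient normalization.

Let $X_1$ and $X_2$ denote differentiation along the linear and the quadratic part of (1). Put $W_2:=\|x\|^2$. For $j\ge3$, define a form $W_j(x,y)$ of degree $j$ and a number $c_j$ by

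$$
X_1W_j+X_2W_{j-1}=c_j\,(x_1^j+x_2^j). \tag{3}
$$

For odd $j$ we require $c_j=0$. For even $j$ we require that $W_j$ contain no monomial $x_1^j$.

These equations have a unique solution. Indeed, the eigenvalues of $X_1$ on forms of degree $j$ are the sums of $j$ eigenvalues of the linearization. Thus $X_1$ is invertible for odd $j$. For even $j$, zero is a simple eigenvalue with eigenvector $\|x\|^j$. The range is then the hyperplane of forms with mean zero on the circle $\{\|x\|=1,\ y=0\}$, and this hyperplane does not contain $x_1^j+x_2^j$.

The function $V_K(x):=\sum_{j=2}^K W_j(x,h(x))$ has gradient $2x+O(\|x\|^2)$. Along the reduced dynamics it satisfies

$$
\dot V_K=\sum_{j=3}^Kc_j\,(x_1^j+x_2^j)+O(\|x\|^{K+1}). \tag{4}
$$

We call $p_*:=\inf\{j:c_j\ne0\}$ the *order* of the Hopf point. If $p_*<\infty$, the origin is unstable for $c_{p_*}>0$ and asymptotically stable for $c_{p_*}<0$. In the latter case, $V_{p_*}$ satisfies the first inequality in (2) with $p=p_*$ for every approximant with error $O(\|x\|^{p_*})$.

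### 2.2 Complexity classes

We use three known results.

* **(C1)** Deciding the truth of a quantified Boolean formula $\mathsf Q_1b_1\cdots\mathsf Q_\nu b_\nu\,\varphi(b)$, where $\varphi$ is a conjunction of clauses with at most three literals each, is PSPACE-complete [18].
* **(C2)** The determinant of an integer matrix can be computed in work space polylogarithmic in the length of the input [4, 5].
* **(C3)** PosSLP is the problem of deciding whether an integer, given by a sequence of operations $+,-,\times$ starting from $1$, is positive. A decision problem solvable in polynomial time with exact rational arithmetic and comparisons at unit cost belongs to $\mathrm P^{\mathrm{PosSLP}}$. Moreover, PosSLP belongs to the counting hierarchy $\mathrm{CH}\subseteq\mathrm{PSPACE}$ [2].

## 3 A lower bound at simple Hopf points

We can now state the main result. The equation for $x$ has the same form as in Example 3 of [9].

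**Theorem 3.1 (Hardness at simple Hopf points).** *Given a quantified Boolean formula $\Phi$, one can compute in polynomial time an even integer $Q$, written in binary, and a system*

$$
\dot x=Jx+y_m\,x,\qquad \dot y=-y+N_2(x,y), \tag{5}
$$

*where the components of $N_2$ are quadratic forms with coefficients in $\{-1,0,1\}$, such that the following hold.*

1. *The origin is asymptotically stable if $\Phi$ is true, and unstable if $\Phi$ is false.*
2. *The order of the Hopf point is $p_*=Q+2$.*
3. *If $\|h(x)-\hat h(x)\|=o(\|x\|^Q)$, then on a punctured neighborhood of the origin $\hat h_m$ is negative if $\Phi$ is true, and positive if $\Phi$ is false.*

The proof has three steps. We first compute the center manifold of a layered system. We then show that such systems can execute a certain type of program on trigonometric polynomials. Finally, we write a program that evaluates $\Phi$.

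### 3.1 Layered systems

Write $x=r(\cos\theta,\sin\theta)$, and let a prime denote $d/d\theta$. On trigonometric polynomials define

$$
R:=\Bigl(1+\frac{d}{d\theta}\Bigr)^{-1},\qquad Re^{\mathrm ik\theta}=\frac{e^{\mathrm ik\theta}}{1+\mathrm ik}.
$$

We call (5) *layered* if $y$ is divided into blocks $y^1,\dots,y^\ell$, with $y_m$ in the last block, and

$$
\dot y^l=-y^l+P^l(y^{l-1}),\qquad 1\le l\le\ell,\qquad y^0:=x,
$$

where each $P^l$ is a vector of quadratic forms. The *layers* of the system are the vectors of trigonometric polynomials

$$
u^0:=(\cos\theta,\sin\theta),\qquad u^l:=R\bigl(P^l(u^{l-1})\bigr). \tag{6}
$$

Its *output* $u_m$ is the entry of $u^\ell$ that corresponds to $y_m$.

**Lemma 3.2.** *For a layered system, with $Q:=2^\ell$, we have $h_m(x)=r^Qu_m(\theta)+O(r^{Q+2})$.*

*Proof.* Set $H^l(x):=r^{2^l}u^l(\theta)$, so that $H^0(x)=x$. For $l\ge1$, the frequencies of $u^l$ are even and at most $2^l$ in modulus. Hence $H^l$ is a homogeneous polynomial of degree $2^l\ge2$.

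The equation $\dot x=Jx+H_m(x)x$ reads $\dot\theta=1$, $\dot r=rH_m$. Along it, (6) gives

$$
\frac{d}{dt}H^l=r^{2^l}(u^l)'+2^lH^lH_m=-H^l+P^l(H^{l-1})+O(r^{Q+2}).
$$

Apply Theorem 2.1 to $H=(H^1,\dots,H^\ell)$. ∎

### 3.2 Programs

A *program* of length $s$ is a list of instructions defining real trigonometric polynomials $g_1,\dots,g_s$. It starts with

$$
g_1=1,\qquad g_2=\cos2\theta,\qquad g_3=\sin2\theta.
$$

Each later $g_t$ is one of $g_a+g_b$, $g_a-g_b$, $g_ag_b$ or $Rg_a$, with $a,b<t$.

A layered system applies $R$ after every multiplication, while a program applies it only when instructed. To undo the unwanted applications we carry derivatives along and use the identity $v=R(v+v')$.

**Lemma 3.3.** *Given a program of length $s\ge3$, one can construct in time polynomial in $s$ a layered system with coefficients in $\{-1,0,1\}$ whose output is $\kappa g_s$ for some constant $\kappa>0$.*

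*Proof.* At first we allow integer coefficients of size $O(s)$ in $P^l$ for $l\ge2$.

Write $g^{[j]}:=g^{(j)}/j!$. We say that a layer has *type* $(t,k)$ if, for a single constant $\kappa>0$, its entries are the functions $\kappa g_a^{[j]}$ with $1\le a\le t$ and $0\le j\le k$.

*The first two layers.* Take $P^1(x):=(x_1^2,x_1x_2,x_2^2)$. For $a\le3$, the function $g_a+g_a'$ is an integer quadratic form in $(\cos\theta,\sin\theta)$. Thus $g_a=R(g_a+g_a')$ is an integer linear combination of the entries of $u^1$. The same holds for $g_a'$, since

$$
g_1'=0,\qquad g_2'=-2g_3,\qquad g_3'=2g_2. \tag{7}
$$

The identity $g_a=R\bigl(g_1\cdot(g_a+g_a')\bigr)$ now defines a second layer of type $(3,0)$.

*From type $(3,k)$ to type $(3,k+1)$.* Let $v:=(k+1)g_a^{[j]}$ with $a\le3$ and $j\le k+1$. For $j=k+1$ we have $v=(g_a^{[k]})'$. By (7), in every case $v+v'$ is an integer combination of the $g_b^{[i]}$ with $b\le 3$ and $i\le k$, with coefficients $O(k+1)$. Therefore

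$$
\kappa^2v=R\bigl(\kappa g_1\cdot\kappa(v+v')\bigr)
$$

has the form (6). The new layer has the constant $(k+1)\kappa^2$.

*From type $(t,k)$ to type $(t+1,k-1)$.* For $j\le k-1$, the Leibniz rule gives

$$
(g_ag_b)^{[j]}=R\Bigl(\sum_{i=0}^{j}g_a^{[i]}g_b^{[j-i]}+(j+1)\sum_{i=0}^{j+1}g_a^{[i]}g_b^{[j+1-i]}\Bigr).
$$

This handles products. Taking $g_b=g_1$ copies the old functions to the new layer, and by linearity it also handles sums and differences. For the remaining instruction we use $(Rg_a)^{[j]}=R(g_1\cdot g_a^{[j]})$. After multiplication by $\kappa^2$, all these identities have the form (6).

We pass in this way from type $(3,0)$ to type $(3,s-3)$, and then to type $(s,0)$. This uses $2s-4$ layers with at most $s^2$ entries each.

*Reducing the coefficients.* Let $C=O(s)$ bound their absolute values. Replace each component $\zeta$ of $y$ by $C$ copies $\zeta_{(1)},\dots,\zeta_{(C)}$, all driven by the same quadratic form. In $P^l$ with $l\ge2$, replace each monomial $c\,\zeta\zeta^*$ by

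$$
\operatorname{sign}(c)\sum_{i=1}^{|c|}\zeta_{(i)}\zeta^*_{(i)}.
$$

By induction on $l$, each copy corresponds to the same function in (6) as the original variable. All coefficients now lie in $\{-1,0,1\}$. ∎

### 3.3 Evaluation of quantifiers

The idea is to attach an angle to each Boolean variable and to let these angles rotate at widely separated speeds. Eliminating a quantifier then amounts to averaging over the fastest remaining angle. The operator $R$, conjugated by a shift of frequencies, performs this averaging approximately.

**Lemma 3.4.** *Given a formula $\Phi$ as in (C1), one can construct in polynomial time a program whose last function $g$ satisfies $g\le-1/2$ everywhere if $\Phi$ is true, and $g\ge1/2$ everywhere if $\Phi$ is false.*

*Proof.* Let $\Phi$ have $\nu\ge1$ variables and $\sigma\ge1$ clauses. Let $A$ be the least power of two greater than $6\sigma2^\nu$, and set

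$$
S:=(2A)^\nu,\qquad M:=16A^2S^{4\nu},\qquad \eta:=\frac{4A^2}{M}=\frac14S^{-4\nu}.
$$

Then $S\ge32$, and $M$ is a power of two with polynomially many digits.

For a trigonometric polynomial $G=\sum_kG_ke^{\mathrm ik\cdot\vartheta}$ in the angles $\vartheta_1,\dots,\vartheta_\nu$, put $|G|_1:=\sum_k|G_k|$. This norm is submultiplicative and bounds the maximum norm. By the *degree* of $G$ we mean its largest degree in a single angle.

*Step 1: exact evaluation with $\nu$ angles.* Represent the literal $b_j$ by $\sin^2\vartheta_j$ and its negation by $\cos^2\vartheta_j$. Represent conjunction by $uv$ and disjunction by $u+v-uv$. Then $\varphi$ becomes a trigonometric polynomial $F_\nu$ of degree at most $6\sigma$. It takes values in $[0,1]$ and equals $\varphi(b)$ at $\vartheta=\pi b/2$.

Let $\Gamma_j(u,v):=uv$ if $\mathsf Q_j=\forall$, and $\Gamma_j(u,v):=u+v-uv$ if $\mathsf Q_j=\exists$. Define

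$$
F_{j-1}:=\Gamma_j(U_{j,0},U_{j,1}),\qquad U_{j,b}:=F_j|_{\vartheta_j=\pi b/2}.
$$

The function $F_j$ depends only on $\vartheta_1,\dots,\vartheta_j$, and $F_0\in\{0,1\}$ is the truth value of $\Phi$. All $F_j$ and $U_{j,b}$ take values in $[0,1]$ and have degree less than $A$. Each therefore has at most $S$ nonzero Fourier coefficients, of modulus at most one, so

$$
|F_j|_1\le S,\qquad |U_{j,b}|_1\le S. \tag{8}
$$

Let $E_j$ denote averaging over $\vartheta_j,\dots,\vartheta_\nu$. The Dirichlet kernels

$$
\Delta_{j,b}:=\sum_{|k|<A}e^{\mathrm ik(\vartheta_j-\pi b/2)}
$$

satisfy $|\Delta_{j,b}|_1\le S$ and

$$
U_{j,b}=E_j(F_j\Delta_{j,b}). \tag{9}
$$

*Step 2: approximate averaging with one angle.* Put $w:=e^{2\mathrm i\theta}$ and $\omega(k):=\sum_{i=1}^\nu k_iM^{2i}$. The substitution $\vartheta_i=2M^{2i}\theta$ defines a ring homomorphism

$$
G\mapsto G^\flat:=\sum_kG_kw^{\omega(k)}.
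$$

Let $\lambda_j:=M^{2j-1}$, and let $T_j$ be the operator that multiplies $G_k$ by

$$
\tau_j(k):=\frac{1+2\mathrm i\lambda_j}{1+2\mathrm i(\lambda_j+\omega(k))}.
$$

Since $Rw^a=w^a/(1+2\mathrm ia)$, we have the exact identity

$$
(T_jG)^\flat=(1+2\mathrm i\lambda_j)\,w^{-\lambda_j}R\bigl(w^{\lambda_j}G^\flat\bigr). \tag{10}
$$

We claim that

$$
|T_jG-E_jG|_1\le\eta\,|G|_1\qquad\text{whenever $G$ has degree at most } A^2. \tag{11}
$$

Let $|k_i|\le A^2$ for all $i$. Suppose first that $k_j=\dots=k_\nu=0$. Then $|\omega(k)|\le2A^2M^{2j-2}=\eta\lambda_j/2$, and so

$$
|\tau_j(k)-1|\le\frac{|\omega(k)|}{|\lambda_j+\omega(k)|}\le\eta.
$$

Otherwise, let $i\ge j$ be the largest index with $k_i\ne0$. Then

$$
|\lambda_j+\omega(k)|\ge M^{2i}-2A^2M^{2i-2}-M^{2i-1}\ge\tfrac12M^{2i}\ge\tfrac12M\lambda_j,
$$

and so $|\tau_j(k)|\le3/M\le\eta$. This proves (11). In particular, $|T_jG|_1\le2|G|_1$ for such $G$.

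*Step 3: propagation of the error.* Starting from $\tilde F_\nu:=F_\nu$, define

$$
\tilde U_{j,b}:=T_j(\tilde F_j\Delta_{j,b}),\qquad \tilde F_{j-1}:=\Gamma_j(\tilde U_{j,0},\tilde U_{j,1}). \tag{12}
$$

These functions may be complex valued and may depend on all the angles. The degree $\delta_j$ of $\tilde F_j$ satisfies $\delta_{j-1}\le2(\delta_j+A)$. Hence $\delta_j+2A\le3A\,2^\nu\le A^2$, and (11) applies at every stage.

Put $e_j:=|\tilde F_j-F_j|_1$. We prove by downward induction that

$$
e_j+\eta\le S^{4(\nu-j)}\eta. \tag{13}
$$

This holds for $j=\nu$. Assume it for some $j\ge1$. By (9),

$$
\tilde U_{j,b}-U_{j,b}=T_j\bigl((\tilde F_j-F_j)\Delta_{j,b}\bigr)+(T_j-E_j)(F_j\Delta_{j,b}).
$$

The norm of this difference is at most $2Se_j+\eta S^2$, and therefore at most $\epsilon:=S^2(e_j+\eta)$. The induction hypothesis gives $\epsilon\le1$. For either form of $\Gamma_j$, (8) yields

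$$
e_{j-1}\le2\epsilon+\epsilon(2S+\epsilon)\le3S\epsilon.
$$

Thus $e_{j-1}+\eta\le(3S^3+1)(e_j+\eta)\le S^4(e_j+\eta)$, which proves (13).

In particular $e_0\le1/4$. Hence $g:=1-2\operatorname{Re}\tilde F_0^\flat$ satisfies the required inequalities.

*Step 4: length of the program.* We store complex functions as pairs of real ones. Since $R$ is a real operator, each complex operation, including conjugation, costs a bounded number of instructions.

The functions $w^{\pm M^{2j}}$ and $w^{\pm\lambda_j}$ are obtained from $w=g_2+\mathrm ig_3$ by $O(\nu\log M)$ squarings and conjugations. The integers $\lambda_j$ are obtained by repeated doubling. The function $F_\nu^\flat$ then costs $O(\sigma)$ further instructions. For the Dirichlet kernels, put $z:=(-\mathrm i)^bw^{M^{2j}}$ and use

$$
\Delta_{j,b}^\flat=2\operatorname{Re}\prod_{a=0}^{\log_2A-1}\bigl(1+z^{2^a}\bigr)-1.
$$

Finally, by (10), each stage of (12) costs a bounded number of instructions. The whole program can therefore be written down in polynomial time. ∎

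### 3.4 Proof of the main result

*Proof of Theorem 3.1.* Apply Lemma 3.3 to the program of Lemma 3.4. Let $\ell$ be the number of layers and put $Q:=2^\ell$. By Lemma 3.2,

$$
h_m(x)=\kappa r^Qg(\theta)+O(r^{Q+2}),\qquad\kappa>0,
$$

which gives claim 3. The reduced dynamics is

$$
\dot\theta=1,\qquad \dot r=r^{Q+1}\bigl(\kappa g(\theta)+O(r^2)\bigr).
$$

Claim 1 follows from the sign of $g$ and Theorem 2.1.

For claim 2, follow a solution with small initial radius $r_0$ for one revolution. The radius stays equal to $r_0(1+o(1))$, and its total change is $(\gamma+o(1))r_0^{Q+1}$, where $\gamma:=\kappa\int_0^{2\pi}g\,d\theta\ne0$. Hence $V_{Q+2}$ changes by $(2\gamma+o(1))r_0^{Q+2}$.

On the other hand, integrate (4) with $K=Q+2$. If $p_*\le Q+2$, the change of $V_{Q+2}$ has exact order $r_0^{p_*}$. Otherwise it is $O(r_0^{Q+3})$. Comparing the two computations gives $p_*=Q+2$. ∎

### 3.5 Optimality and consequences

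The lower bound cannot be raised as long as a bound on the order is part of the input.

**Theorem 3.5 (Completeness).** *The following problem is PSPACE-complete: given a quadratic system (1) with a simple Hopf point and an integer $K$ in binary, decide whether $p_*\le K$ and the origin is asymptotically stable.*

*Proof.* Hardness follows from Theorem 3.1 with $K=Q+2$.

For membership, regard the equations (3) for $3\le j\le K$ as one linear system in the coefficients of the $W_j$. For even $j$, the unknown $c_j$ takes the place of the missing coefficient of $x_1^j$. By Section 2.1 this system is square and nonsingular.

Its rows and columns are indexed by monomials of degree at most $K$. Its size is thus at most $(K+1)^n$, whose logarithm is polynomial in the input length. After clearing the denominators of (1), each entry is an integer computable in polynomial time from its two indices.

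By Cramer's rule, the sign of $c_j$ is determined by the signs of two determinants of this size. By (C2) these can be found in polynomial space, recomputing each entry when it is needed. We examine $j=4,6,\dots$ up to $K$, and accept if there is a nonzero $c_j$ and the first one is negative. ∎

The next statement applies to any refinement of Theorem 2.2. A certificate may consist of sample points, kernel weights, a Lyapunov function, or any other finite data.

**Corollary 3.6 (No short certificates).** *Consider the systems (5) with coefficients in $\{-1,0,1\}$ and finite order, given together with $p_*$. Suppose that a polynomial-time verifier accepts some certificate of polynomial length for each asymptotically stable system, and accepts none for unstable systems. Then $\mathrm{NP}=\mathrm{PSPACE}$. If the verifier is instead allowed exact rational arithmetic at unit cost, then $\mathrm{CH}=\mathrm{PSPACE}$.*

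*Proof.* By Theorem 3.1 and (C1), the first assumption gives $\mathrm{PSPACE}\subseteq\mathrm{NP}$. By (C3), the second gives $\mathrm{PSPACE}\subseteq\mathrm{NP}^{\mathrm{PosSLP}}\subseteq\mathrm{CH}$. ∎

We end the section with two remarks on the hard systems.

**Remark 3.1 (Where the difficulty lies).** The linear part of (5) has spectral gap one and is not stiff. The required order of approximation is known in advance. When the origin is stable, $\|x\|^2$ is a Lyapunov function for the reduced dynamics. By claim 3, the whole difficulty lies in finding the sign of one component of the center manifold near the origin.

**Remark 3.2 (Degeneracy is needed).** For fixed $K$, the linear system in Theorem 3.5 has polynomial size. In particular, stability at a nondegenerate Hopf point, where $p_*=4$, can be decided in polynomial time.

## 4 One-dimensional center manifolds

For $d=1$ there is no rotation, and the center manifold equation can be replaced by an algebraic one. We solve this equation by Newton's method in exact arithmetic, a technique used in [2, 8] for other problems.

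**Theorem 4.1 (A simple zero eigenvalue).** *Deciding whether the origin of a quadratic system (1) with $d=1$ is asymptotically stable is equivalent to PosSLP under polynomial-time Turing reductions. Hardness holds already for $L_2=-I$ and coefficients in $\{-1,0,1\}$.*

*Proof.* Put $G:=-L_2^{-1}N_2$. Let $y=\psi(x)$ be the analytic solution of $y=G(x,y)$ with $\psi(0)=0$, and set

$$
b(x):=N_1(x,\psi(x))=\sum_kb_kx^k.
$$

We first recall Lyapunov's criterion. If $b\equiv0$, the origin lies on a curve of equilibria and is not asymptotically stable. Otherwise, let $b_\mu$ be the first nonzero coefficient. The residual of $\psi$ in Theorem 2.1 is $\psi'b=O(|x|^{\mu+1})$, so the reduced equation is $\dot x=b_\mu x^\mu+O(|x|^{\mu+1})$. Hence the origin is asymptotically stable exactly when $\mu$ is odd and $b_\mu<0$.

The number $\mu$ is the multiplicity of an isolated common zero of $n$ polynomials of degree at most two. By Bézout's inequality, $\mu\le2^n$.

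*Hardness.* Given a computation of an integer $Z$, extend it to a computation $z_1=1,z_2,\dots,z_\ell$ of $z_\ell=1-2Z$. Take $\dot x=xy_m$ and blocks $y^l\in\mathbb R^l$ satisfying $\dot y^l=-y^l+P^l(y^{l-1})$, with $y^0=x$ and $P^1(x)=x^2$.

For $l\ge2$, let the first $l-1$ components of $P^l(v)$ be $v_1v_a$, $a<l$. Let the last one be $v_1(v_a\pm v_b)$ or $v_av_b$, according to the instruction defining $z_l$. Then $\psi^l(x)=x^{2^l}(z_1,\dots,z_l)$, and

$$
b(x)=(1-2Z)\,x^{2^\ell+1}.
$$

So the origin is asymptotically stable exactly when $Z>0$. Coefficients equal to $2$ are removed by copying variables as in Lemma 3.3.

*Membership.* Rescaling $(x,y)$ by a common denominator, we may assume that $N_1$ and $G$ have integer coefficients. Then $\psi$ and $b$ have integer Taylor coefficients.

Let the integer $C\ge1$ bound the sum of the absolute values of the coefficients in each component of $N_1$ and $G$, and put $\rho:=1/(4C)$. We use maximum norms. On the complex polydisc of radius $\rho$, both maps are bounded by $\rho/4$, and their derivatives have norm at most $1/2$. By the contraction principle, $\psi$ is analytic for $|x|<\rho$ and bounded there by $\rho/4$. Cauchy's estimate gives $|b_k|\le\rho^{-k}$.

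Put $\xi:=\rho^{2^n+2}$ and $\tau:=\xi^{2^n}/4$. If $b\not\equiv0$, then $|b_\mu|\ge1$ and

$$
\sum_{k>\mu}|b_k|\xi^k\le2(\xi/\rho)^{\mu+1}\le2\rho\,\xi^\mu\le\xi^\mu/2.
$$

Thus $b(\pm\xi)$ has the sign of $b_\mu(\pm1)^\mu$ and modulus at least $2\tau$. Let $\tilde b_\pm$ approximate $b(\pm\xi)$ with error less than $\tau$. In all cases, including $b\equiv0$, the origin is asymptotically stable if and only if

$$
\tilde b_+<-\tau\quad\text{and}\quad\tilde b_->\tau.
$$

To obtain $\tilde b_\pm$, fix $x=\pm\xi$ and apply Newton's method to $y=G(x,y)$, starting from $y^{(0)}=0$. Since $G$ is quadratic,

$$
\psi(x)-y^{(k+1)}=\bigl(I-D_yG(x,y^{(k)})\bigr)^{-1}G\bigl(0,\psi(x)-y^{(k)}\bigr).
$$

The errors $\epsilon_k:=\|\psi(x)-y^{(k)}\|$ therefore satisfy $\epsilon_{k+1}\le2C\epsilon_k^2$, with $2C\epsilon_0\le1/8$. By induction, the iterates stay in the polydisc and $\epsilon_k\le8^{-2^k}$.

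Since $\log\log(1/\tau)$ is polynomially bounded, polynomially many steps give a sufficiently accurate value $\tilde b_\pm=N_1(x,y^{(k)})$. The numbers $\xi$ and $\tau$ are computed by repeated squaring. The algorithm thus uses polynomially many rational operations and comparisons, and (C3) applies. ∎

**Remark 4.1 (Comparison of the two critical cases).** By Theorems 3.1 and 4.1, the Hopf case cannot be reduced in polynomial time to the case of a simple zero eigenvalue, unless $\mathrm{CH}=\mathrm{PSPACE}$.

## 5 An example for kernel-based approximation

For the approximants of [9] there is also an elementary lower bound that needs no assumption on complexity classes. For a scalar kernel $k$, each of their components has the form

$$
\sum_{i=1}^{\hat N}\alpha_i\,k(x,\xi_i)+\alpha_0\,k(x,0)+\sum_{j=1}^d\beta_j\,\partial_j^{(2)}k(x,0), \tag{14}
$$

where $\partial^{(2)}$ acts on the second argument [9, Theorem 4.1]. For $m\ge2$, consider the system

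$$
\begin{aligned}
\dot x&=Jx+y_mx, & \dot y_1&=-y_1+\|x\|^2,\\
\dot y_l&=-y_l+y_{l-1}^2\quad(1<l<m),\qquad & \dot y_m&=-y_m-y_{m-1}^2.
\end{aligned} \tag{15}
$$

By Lemma 3.2, $h_m(x)=-\|x\|^Q+O(\|x\|^{Q+2})$ with $Q=2^m$. The origin is therefore asymptotically stable.

**Theorem 5.1 (Number of centers).** *If (2) holds for system (15) with $q\ge p$, then $p\ge2^m+1$. If moreover $\hat h_m$ has the form (14) for a Gaussian kernel $e^{-\gamma\|x-\xi\|^2}$ or a polynomial kernel $(1+\gamma x^T\xi)^P$, then $\hat N\ge2^m-1$. This holds for every choice of centers, coefficients, $\gamma>0$ and $P\in\mathbb N$.*

*Proof.* Suppose that $p<Q+1$. Then

$$
\hat h_m(x)\,x=O(\|x\|^{Q+1}+\|x\|^{q+1})=o(\|x\|^p).
$$

Since $\nabla V$ is bounded, (2) gives $\nabla V(x)^TJx<0$ on every small circle. This is impossible, because the integral of this function over a circle is zero. Hence $q\ge p\ge Q+1$, and $\hat h_m(t,0)$ vanishes at $t=0$ to order exactly $Q$.

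In the Gaussian case, remove the nonvanishing factor $e^{-\gamma t^2}$. For both kernels, the coefficient of $t^j$ for $j\ge2$ then has the form $\gamma_js_j$, where

$$
s_j=\sum_{i=1}^{\hat N}\tilde\alpha_ia_i^j
$$

for some real numbers $\tilde\alpha_i,a_i$, and $\gamma_j=1/j!$ or $\gamma_j=\binom Pj$, respectively. Since $\gamma_Qs_Q\ne0$, we have $\gamma_j\ne0$ for all $j\le Q$. Hence $s_2=\dots=s_{Q-1}=0$.

The sequence $s_j$ satisfies a linear recurrence of order $\hat N$. If $\hat N\le Q-2$, this would force $s_Q=0$, a contradiction. ∎

## 6 Conclusions

We proved that deciding stability on a two-dimensional center manifold is PSPACE-hard, even for quadratic systems with coefficients in $\{-1,0,1\}$ and with the required order of approximation given. Unless $\mathrm{NP}=\mathrm{PSPACE}$, no refinement of the data-based Center Manifold Theorem yields efficiently checkable certificates of polynomial size for all stable systems of this kind. Efficiency guarantees must then rest on further assumptions, such as a small order of degeneracy. For quadratic systems with a one-dimensional center manifold, the complexity is exactly that of PosSLP.

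Two questions remain open. We do not know whether a finite order $p_*$ at a simple Hopf point is always at most exponential in a power of $n$, so our PSPACE upper bound needs $K$ in the input. Also, our reduction controls the sign of the first nonzero coefficient $c_j$ but not its exact value. It does not show that deciding whether all $c_j$ vanish is PSPACE-hard.
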